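# Learning Optimal Individualized Treatment Rules with More Treatments than Patients

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for learning Individualized Treatment Rules (ITRs) with many treatments sort the treatments into latent groups, which requires more patients than treatments. We show that learning the rule does not require this, and we determine what it does require. Suppose that $n$ patients receive one of $M$ treatments with known propensities of at most $1/s$, and that the group-level decision rule belongs to a class of size $e^d$. Fix the number of groups, a lower bound on the group propensities, and $\zeta\in(0,1)$. For $n\le Ms^{1-\zeta}$, the minimax regret against the best group-structured ITR is of order

$$\min\left\{1,\ \sqrt{\frac dn}+\frac{(Md)^{1/4}}{\sqrt n}+\frac{\log\big(1+\sqrt{(M/n)\log s}\big)}{\log s}\right\}.$$

The upper bound needs no outcome model, no homogeneity or separation of the groups, and no lower bound on individual propensities. In a randomized trial the regret can vanish with $n=M^{1-o(1)}$, even when almost every treatment is never observed. This is impossible for methods that randomize within groups of nonvanishing size. With two or more decision stages it is impossible for every method, and the minimax regret becomes $\min\{1,\sqrt{(M+d)/n}\}$.

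**Keywords:** Dynamic treatment regimes, Group structure, Individualized treatment rules, Minimax regret, Outcome weighted learning.

## 1. Introduction

An Individualized Treatment Rule (ITR) chooses a treatment from a patient's covariates. Its value is the mean outcome when the whole population follows it. Rules are usually estimated through a regression model for the outcome (Qian and Murphy, 2011) or by maximizing a weighted estimate of the value (Zhao et al., 2012). With a fixed number of treatments, $n$ patients and a rule class of complexity $d$, the attainable regret is of order $\sqrt{d/n}$ (Kitagawa and Tetenov, 2018; Athey and Wager, 2021).

When the number $M$ of treatments is large, each treatment is observed only a few times. Ma, Zeng and Liu (2023) proposed to partition the treatments into $K$ groups, choose a group for each patient, and randomize within that group in proportion to the propensities. Their method, GROWL, estimates the partition and the rule together. Its convergence theorem assumes $MK^2=o(\log n)$ and a gap between partitions, and the rate is multiplied by the number of partitions. Fusion methods (Ma et al., 2022; Zhu et al., 2025) recover homogeneous groups under a separation condition, and the guarantee of Zhu et al. requires in particular that $M=o(n)$. Ladhania et al. (2023) cluster treatments within a random forest.

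All of these methods place every treatment in a group, which cannot be done accurately when most treatments have never been given. This leaves a basic question. How many treatments can a study of $n$ patients support, and must the groups be learned in order to learn the rule?

This article answers the question with three results. First, we find the minimax regret, up to constants, jointly in $n$, $M$, $d$ and the largest propensity $1/s$. The rate improves as $s$ grows, so uniformly small propensities help the learner. In a randomized trial, $M$ may be as large as $n^{1+o(1)}$. Second, methods that return groups of nonvanishing size have regret at least of order $\min\{1,\sqrt{M/n}\}$. With one decision stage, learning the rule is therefore strictly easier than learning the groups. Third, this advantage disappears entirely for multi-stage regimes, which Ma et al. (2023) proposed as a direction for further work.

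Without covariates the gain has a simple source. A few of the many treatments happen to be given several times, and a long run of successes identifies a good one. The difficulty is to keep this gain when covariates never repeat, propensities vary arbitrarily with the covariates, and the group-level rule is unknown. That rule has to be learned from all treatments together.

Several earlier ideas are related. Zhang et al. (2024) showed, without covariates, that a randomized policy can perform well with one observation per arm. A similar logarithmic gain occurs in estimating the distribution of many Bernoulli means (Vinayak et al., 2019). Our learner is a Gibbs posterior (Catoni, 2007) for the logarithmically smoothed value estimate of Sakhi et al. (2024). The usual analysis compares it with a fixed distribution over rules and gives $\sqrt{M/n}$ here. We compare it with a data-dependent random subgroup, in the spirit of soft covering (Cuff, 2013). Our screening statistic is adapted from Diakonikolas et al. (2021), and its Fourier analysis follows Canonne and Sun (2022). The multi-stage proof is related to information percolation (Abbe and Boix-Adserà, 2020), but it must control a pair of vertices chosen after the data are seen.

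Section 2 describes the framework and the method. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

## 2. Methodology

### 2.1 Framework of Group-structured ITRs

We observe $n$ independent copies of $(X,A,R)$. The covariate $X$ lies in an arbitrary space $\mathcal X$, the treatment $A$ lies in $[M]=\{1,\dots,M\}$, and the outcome $R$ lies in $[0,1]$. We assume consistency and unconfoundedness. The propensities $p(a|x)$ are known, and $p(B|x)=\sum_{a\in B}p(a|x)$.

Let $\mu(x,a)=\mathbb E[R|X=x,A=a]$. A treatment with $p(a|x)=0$ is unavailable at $x$, and we then set $\mu(x,a)=0$. A randomized ITR $\pi$ has value $\mathcal V(\pi)=\mathbb E\sum_a\pi(a|X)\mu(X,a)$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Assumption 1** *For some $2\le s\le M/2$, we have $\mathbb P(A=a)\le 2/M$ and $p(a|x)\le1/s$ for all $a$ and $x$.*

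**Remark 1** *The first condition is only a normalization when the marginal probabilities are known. Given $M_0$ treatments, split treatment $a$ at random into $\lceil M_0\mathbb P(A=a)\rceil$ identical copies, as in Diakonikolas and Kane (2016). Then add unused labels until there are $M=2M_0$. In particular, every trial with covariate-independent allocation, however unbalanced, reduces to Assumption 1 with $s=M/2$.*

Let $\mathcal D$ be a class of maps $D:\mathcal X\to[K]$ with $|\mathcal D|\le e^d$, where $d\ge1$ is an integer. Let $G=(G_1,\dots,G_K)$ be subsets of $[M]$. The group-structured ITR $(D,G)$ draws a treatment from $G_{D(x)}$ in proportion to $p(\cdot|x)$. If that set has propensity zero, it draws from $p(\cdot|x)$. Define

$$W(D,G)=\frac{R\,\mathbb I[A\in G_{D(X)}]}{p(G_{D(X)}|X)},\qquad \mathcal V(D,G)=\mathbb E\,W(D,G),$$

with $0/0=0$. The value of the rule is at least $\mathcal V(D,G)$, with equality when the group propensities are positive.

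Call $G$ *admissible* if $p(G_k|x)\ge\alpha$ for all $k$ and $x$. The benchmark and the regret of a learned rule $\widehat\pi$ are

$$\mathcal V^*=\max_{D\in\mathcal D,\ G\text{ admissible}}\mathcal V(D,G),\qquad \mathrm{Reg}(\widehat\pi)=\mathcal V^*-\mathbb E\,\mathcal V(\widehat\pi).$$

When $G$ is a partition, $\mathcal V(D,G)$ is the value function of Ma et al. (2023). We allow the sets to overlap, so different subpopulations may use different groupings. If the treatments form $K$ admissible groups with identical effects within each group, and $\mathcal D$ contains the optimal group-level rule, then $\mathcal V^*=\mathbb E\max_a\mu(X,a)$ is the unrestricted optimum.

There are at most $e^d2^{KM}$ admissible pairs, and each has $0\le W\le1/\alpha$. By Hoeffding's maximal inequality, the pair that maximizes the sample mean of $W$ has regret at most

$$C\alpha^{-1}\sqrt{(KM+d)/n}.\tag{1}$$

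### 2.2 SParse Randomized Outcome Weighted Learning (SPROWL)

SPROWL replaces each group by a small set of representatives. Put

$$\ell=\max\Big\{1,\tfrac12\log\big(s\min\{1,M/n\}\big)\Big\},\qquad \rho=e^{-\ell},\qquad m=\frac n6,\qquad\lambda=\frac{2m}M.\tag{2}$$

If $\ell=1$ or $d>M$, return the empirical maximizer of Section 2.1.

Otherwise, take three disjoint subsamples whose sizes are independent $\mathrm{Poisson}(m)$ variables. If the sizes sum to more than $n$, return the rule $p$. The first two subsamples reduce $\mathcal D$ to a subclass $\mathcal D'$, as described in Section 2.3.

Let $\nu$ be the following prior. The map $D$ is uniform on $\mathcal D'$, and independently each treatment enters each of the sets $S_1,\dots,S_K$ with probability $\rho$. With $\varphi(t)=(1+t)\log(1+t)-t$, define $t>0$ and $\kappa$ by

$$\lambda\varphi(t)=\ell/2,\qquad\kappa=\alpha\rho t/2.$$

SPROWL returns one draw $(\widehat D,\widehat S)$ from

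$$\widehat\nu(D,S)\ \propto\ \nu(D,S)\prod_i\big\{1+\kappa W_i(D,S)\big\},\tag{3}$$

where the product runs over the third subsample.

### 2.3 Implementation of the Screening Step

Put

$$b=d+\rho M,\qquad\sigma=\max\{1,\sqrt\lambda\},\qquad\epsilon^2=\frac{\sqrt{Mb}}n+\frac1{\rho s},\qquad\tau=\frac{C_0n\epsilon^2\lambda}\sigma,$$

where $C_0$ is the absolute constant of Lemma 9.

*Step 1: candidate group propensities.* Draw $J$ uniformly among the subsets of $[M]$ of size $j=\lceil\rho M\rceil$. Let $\mathcal Z$ consist of the functions $(M/j)\,p(B|\cdot)$ with $B\subseteq J$. Let $\mathcal H$ consist of the $[0,1]$-valued functions

$$g_{D,k,z}(x)=\frac{\alpha\,\mathbb I[D(x)=k]}{\max\{z(x),\alpha\}},\qquad D\in\mathcal D,\ k\in[K],\ z\in\mathcal Z.$$

*Step 2: pairwise tests.* For each unordered pair $f,g\in\mathcal H$, give each patient in the first subsample an independent random sign with conditional mean $(f-g)(X_i)R_i$. Let $U_a$ be the sum of the signs of patients with $A_i=a$, plus an independent $\mathrm{Poisson}(\lambda)$ number of fair signs. Form $U'_a$ independently in the same way from the second subsample. Declare $f$ and $g$ *close* if

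$$T(f,g)=\frac12\sum_{a=1}^M\big(|U_a+U'_a|-|U_a-U'_a|\big)\le\tau.$$

*Step 3: representatives.* Go through $\mathcal H$ in a fixed order. Assign each function to an existing center that is close to it. If there is none, make it a new center, assigned to itself. The *signature* of $(D,z_1,\dots,z_K)\in\mathcal D\times\mathcal Z^K$ lists $z_k$ and the center of $g_{D,k,z_k}$ for every $k$. For each signature that occurs, put into $\mathcal D'$ one map $D$ that produces it.

**Remark 2** *In a balanced trial $p(S_k|x)=|S_k|/M$. Given $D$ and the sizes of the sets, the weight in (3) is then a product over the selected treatments, so it can be sampled using elementary symmetric polynomials. Also $|\mathcal Z|=j+1$. For fixed $K$, screening and sampling then take a number of arithmetic operations polynomial in $n$, $M$ and $|\mathcal D|$, with no search over partitions.*

## 3. Theoretical Properties

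Define

$$\psi(x,L)=\frac{\log\big(1+\sqrt{L/x}\big)}{L},\qquad r(L)=\sqrt{\frac dn}+\frac{(Md)^{1/4}}{\sqrt n}+\psi\Big(\frac nM,L\Big).$$

### 3.1 Regret Bound

**Theorem 3** *Under Assumption 1, for all $n,M,d,K$ and $\alpha\in(0,1]$, the regret of SPROWL is at most $C(K/\alpha)\,r(\ell)$, with $\ell$ as in (2).*

The proof has two parts. First, every rule class, however large, acts on the treatments in only $\exp(CK\rho M)$ essentially different ways. The screening step finds representatives by comparing patients who received the same treatment.

Second, we compare (3) with a random subset of an optimal group that favors treatments with good observed outcomes. Averaged over the data, this subset is a uniform thinning of the group, so it has nearly the same value. Its selection bias pays for its divergence from the prior, up to a constant per selected treatment. This cancellation allows a much larger $\kappa$ than a variance bound would.

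### 3.2 Minimax Rate

Let $\mathcal R(n,M,d,s)$ be the supremum over $(\mathcal X,p,\mathcal D)$ of $\inf_{\widehat\pi}\sup_{\mathbb P}\mathrm{Reg}(\widehat\pi)$. The inner supremum is over laws with propensities $p$ that satisfy Assumption 1. The infimum is over all learners, which may return any ITR.

**Theorem 4 (Minimax rate)** *Let $K\ge2$, $\alpha\le1/2$ and $\zeta\in(0,1)$. For all $n$, $M$, $d$ and $2\le s\le M/2$,*

$$\mathcal R(n,M,d,s)\ge c\min\{1,r(\log s)\}.$$

*This holds even if the available treatments form two exactly homogeneous groups of propensity $1/2$. If $n\le Ms^{1-\zeta}$, then also*

$$\mathcal R(n,M,d,s)\le\frac{CK}{\alpha\zeta}\min\{1,r(\log s)\}.$$

The first term of $r$ is the usual cost of learning a rule. The second is the cost of learning it without group labels, and has the scale of the threshold in spiked covariance models (Baik et al., 2005). The third is the cost of finding good representatives of each group.

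**Corollary 5 (Randomized trials)** *Fix $K\ge2$ and $\alpha\le1/2$, and let $M\to\infty$. The minimax regret over trials with covariate-independent allocation tends to zero if and only if*

$$\liminf\frac{\log n}{\log M}\ge1\qquad\text{and}\qquad\frac n{d+\sqrt{Md}}\to\infty.$$

### 3.3 The Cost of Reporting the Groups

**Theorem 6** *Let $M\ge4$ and $\alpha\le1/2$. Suppose that every rule returned by a learner either satisfies $\widehat\pi(a|x)\le p(a|x)/\alpha$ for all $a,x$, or is a group-structured ITR built on a partition of $[M]$ into two sets. Then its regret is at least $c\min\{1,\sqrt{\alpha M/n}\}$ in some trial with two homogeneous groups and $|\mathcal D|=1$.*

The theorem covers every learner that returns an admissible pair. It also covers GROWL run with the correct number of groups in this example. For trials with fixed $K,\alpha,d$ and $M\to\infty$, the orders are as follows.

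| Sample size | Minimax regret | Lower bound in Theorem 6 |
|---|---|---|
| $n=M^{1-x}$, fixed $0<x<1/2$ | $x$ | $1$ |
| $M/(\log M)^{10}\le n\le M$ | $\log\log M/\log M$ | $1$ |
| $M\log M\le n\le M^{2-\zeta}$ | $\sqrt{M/(n\log M)}$ | $\sqrt{M/n}$ |

### 3.4 Multiple Stages

Now we observe $n$ trajectories $(X_1,A_1,\dots,X_H,A_H,R)$ under sequential unconfoundedness. Each stage has $M$ treatments, whose propensities given the history are known and satisfy Assumption 1. A benchmark regime uses an admissible group-structured rule at each stage, with the history as its covariate. The tuple of group-level rules lies in a class of size at most $e^d$. Define the minimax regret $\mathcal R_H$ as before.

**Theorem 7** *Fix $H\ge2$, $K\ge2$ and $\alpha\le1/2$. For all $n$, $M$, $d$ and $2\le s\le M/2$,*

$$\mathcal R_H(n,M,d,s)\asymp\min\Big\{1,\sqrt{(M+d)/n}\Big\},$$

*with constants depending only on $H$, $K$ and $\alpha$.*

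The substance is the lower bound. The learner needs only one good pair among about $M^2$ pairs of treatments, and may choose it after seeing the data. We show that no pair stands out.

## 4. Discussion

With one decision stage, a near-optimal ITR can be learned from a study in which most treatments never appear. With two stages, the plain search over all groupings is already rate-optimal in the worst case.

The results have limits. When $n>Ms^{1-\zeta}$ and $d<M$, our bounds can differ by a factor of order $\sqrt{\log s}$. The factor $K/\alpha$ is not claimed to be sharp. The propensities are assumed known, and we make no claim of computational efficiency outside Remark 2. Finally, the regret decreases slowly when $n<M$, and Theorem 4 shows that this cannot be avoided.

## Appendix A. Useful Lemmas

We use five standard facts.

**(F1)** If $\{O_i\}$ is a Poisson process with intensity $m\mathbb P$, its restrictions to disjoint sets are independent. For integrable $f\ge0$ and bounded $g\ge0$,
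$$\mathbb E\prod_i\{1+f(O_i)\}=e^{m\mathbb Ef},\qquad\mathbb E\Big[\prod_i\{1+f(O_i)\}\sum_ig(O_i)\Big]=e^{m\mathbb Ef}\,m\,\mathbb E[(1+f)g].$$
These follow from the Laplace functional and the Mecke equation (Last and Penrose, 2017).

**(F2)** If $v_1,\dots,v_N\in\mathbb R^M$ are at pairwise Euclidean distance at least $\delta$, and $\Xi$ is a standard Gaussian vector, then $\mathbb E\max_i\langle\Xi,v_i\rangle\ge c\delta\sqrt{\log N}$. This is Sudakov's inequality (Ledoux and Talagrand, 1991).

**(F3)** Let a fair sign select one of two laws $P_+,P_-$. Its posterior mean has second moment
$$I(P_+,P_-)=\frac12\int\frac{(dP_+-dP_-)^2}{dP_++dP_-}.$$
We have $\mathrm{Hel}^2/2\le I\le\mathrm{Hel}^2$, where $\mathrm{Hel}^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$ is subadditive over products. Hence $I$ of a product is at most twice the sum of $I$ over the factors. For $N$ independent signs with common mean $\pm\eta$, this gives $I\le2\eta^2N$.

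**(F4)** For independent fair signs $\xi_i$ and $f=\sum_Ef_E\prod_{i\in E}\xi_i$, we have $\|f\|_{24}^2\le\sum_E23^{|E|}f_E^2$. This is Bonami's inequality (O'Donnell, 2014).

**(F5)** On a finite multigraph, give each vector $\theta$ of vertex signs probability proportional to $\prod_{\text{edges }uv}(1+\gamma\theta_u\theta_v)$, where $0\le\gamma\le1/2$. Then $\mathbb E\theta_u\theta_v$ is at most the probability that $u$ and $v$ are connected when edges are kept independently with probability $2\gamma$. This follows from the random-cluster representation and its domination by independent percolation (Grimmett, 2006, Chapters 1 and 3).

In Lemmas 8–10 we assume $\ell>1$ and $d\le M$, and we treat the three subsamples as independent Poisson processes with intensity $m\mathbb P$. In this case (2) gives

$$\frac1{\rho s}=\rho\min\{1,M/n\},\qquad\rho M\ge\rho s\ge1,\qquad b\le2M,\qquad\epsilon^2\lambda\le1.\tag{4}$$

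**Lemma 8 (Selection)** *For a fixed class $\mathcal D'$, any $D\in\mathcal D'$ and any admissible $G$,*
$$\mathbb E\,\mathcal V(\widehat D,\widehat S)\ge\mathcal V(D,G)-\frac{\log|\mathcal D'|+2K\rho M}{m\kappa}-\frac4{\alpha\rho s}.$$

For $g:\mathcal X\to[0,1]$, define $v(g)\in\mathbb R^M$ by $v_a(g)=\mathbb E\big[g(X)R\,\mathbb I[A=a]\big]$.

**Lemma 9 (Testing)** *Suppose $\epsilon\le1$ and $C_0$ is a sufficiently large absolute constant. For fixed $f,g:\mathcal X\to[0,1]$, both of the following hold with probability at least $1-2e^{-7b}$:*
$$T(f,g)\le\tau\ \Rightarrow\ \|v(f)-v(g)\|_1\le C\epsilon,\qquad T(f,g)>\tau\ \Rightarrow\ \|v(f)-v(g)\|_2\ge c\epsilon/\sqrt M.$$

**Lemma 10 (Screening)** *Suppose $K\epsilon\le1$. There is an event $\mathcal E$ of probability at least $1-2\epsilon$, determined by the screening step, on which $\log|\mathcal D'|\le CK\rho M$. Moreover, for each $D\in\mathcal D$ and each admissible $G$,*
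$$\mathbb E\Big[\mathbb I_{\mathcal E}\Big(\mathcal V(D,G)-\max_{D'\in\mathcal D'}\mathcal V(D',G)\Big)^+\Big]\le CK\epsilon/\alpha.$$

**Lemma 11 (Largest evidence)** *Let $L\ge\log2$, $2q\le e^{2L}$, $\lambda_0>0$ and $0\le\eta\le\min\{1,\psi(\lambda_0,L)/40\}$. Suppose that each of $U_1,\dots,U_q$ is a sum of $n$ i.i.d. terms. Each term is zero except with probability at most $4\lambda_0/n$, in which case it is a sign with mean $\eta$. Then $\eta\,\mathbb E\max_u|U_u|\le1/8$.*

## Appendix B. Proofs of Theorems

**Proof of Theorem 3:**

Put $y=\sqrt{M/n}$. If $\ell=1$ or $d>M$, the claim follows from (1), since the regret is at most $1$ and $\log(1+y)\ge(\log2)\min\{1,y\}$.

Otherwise (4) holds. By concavity, $\log(1+y)\ge\min\{1,y/y_0\}\log(1+y_0)$ for every $y_0>0$. Taking $y_0=e^{\ell/4}$ gives
$$\psi(n/M,\ell)\ge\tfrac14\min\{1,\rho^{1/4}y\}.$$
By (4), $\epsilon\le(Md)^{1/4}/\sqrt n+2\rho^{1/4}y$. Hence $\min\{1,\epsilon\}\le8r(\ell)$. The theorem is therefore trivial if $K\epsilon>1$, and we assume $K\epsilon\le1$.

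By Chebyshev's inequality, the subsample sizes sum to more than $n$ with probability at most $2/n$. At that cost in regret we may treat the subsamples as independent Poisson processes. Let $(D,G)$ attain $\mathcal V^*$. Condition on the screening step, and on $\mathcal E$ apply Lemma 8 to the best $D'\in\mathcal D'$ for $G$. Since $m\kappa=\alpha\rho M\lambda t/4$, Lemma 10 gives
$$\mathrm{Reg}\le\frac2n+2\epsilon+\frac{CK}\alpha\Big(\epsilon+\frac1{\lambda t}+\frac1{\rho s}\Big).$$

Here $1/(\rho s)\le\epsilon^2\le\epsilon\le8r(\ell)$ and $1/n\le r(\ell)$, so it remains to bound $1/(\lambda t)$. Write $w=\ell/\lambda$. The inequality $\varphi(t)\ge t^2/(2+2t/3)$ gives $t\le\sqrt w+w/3$, so $1+t\le(1+\sqrt w)^2$. Since also $\varphi(t)\le t\log(1+t)$,
$$\frac1{\lambda t}=\frac{2\varphi(t)}{\ell t}\le\frac{2\log(1+t)}\ell\le4\psi(\lambda,\ell)\le4\sqrt3\,\psi(n/M,\ell).\qquad\blacksquare$$

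**A construction shared by the lower bounds.**

The treatments in use are arranged in pairs and labeled $(u,\iota)$ with $\iota=\pm1$. Draw independent fair signs $\theta_u$, and put $(u,\iota)$ in group $\delta(u,\iota)=\iota\theta_u$. The two members of a pair always have equal propensity, so both groups have propensity $1/2$.

In each example $R$ is Bernoulli with mean $(1+\eta\Theta)/2$. Here $\eta\le1/2$, and $\Theta$ is a sign determined by the covariate and the treatment group. In each case $\mathcal V^*=(1+\eta)/2$. Let $\Pi$ be the expectation, over the data and a new patient, of the largest posterior mean of $\Theta$ among that patient's available choices. Every learner then has average regret at least

$$\frac\eta2(1-\Pi).\tag{5}$$

We write $\eta'=\operatorname{artanh}\eta$, so that $\eta'\le2\eta$.

**Proof of Theorem 4:**

*Upper bound.* If $n\le Ms^{1-\zeta}$, then $\ell\ge(\zeta/2)\log s$. The function $\psi(x,L)$ decreases in $L$, while $L\psi(x,L)$ increases. Hence $r(\ell)\le(2/\zeta)\,r(\log s)$, and Theorem 3 applies.

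*Lower bound for the third term.* Let $q=\lfloor s\rfloor$, so that $s\le2q\le\min\{M,s^2\}$. Form $\lfloor M/(2q)\rfloor$ blocks of $q$ pairs, which use at least $M/2$ treatments. Let $X$ be a uniform block and let $A$ be uniform within it. Assumption 1 holds. Take $\Theta=\delta(A)$, and let $\mathcal D$ contain one constant map.

Let $U_u$ be the sum of $\iota_i(2R_i-1)$ over the patients treated in pair $u$. The posterior mean of $\theta_u$ is $\tanh(\eta'U_u)$. Choose $\eta=\min\{1,\psi(n/M,\log s)\}/40$. Apply Lemma 11 to the variables $\theta_uU_u$ of one block, with $\lambda_0=n/M$ and $L=\log s$. It gives $\Pi\le2\eta\,\mathbb E\max_u|U_u|\le1/4$. By (5), the regret is at least $\eta/4$.

*Lower bound for the first two terms.* Let $q=\lfloor M/2\rfloor\ge M/4$. Let $X$ be uniform on $[d]$, and let $A$ be independent of $X$ and uniform on the $2q$ treatments. Draw further independent fair signs $\beta_1,\dots,\beta_d$, and take $\Theta=\beta_X\delta(A)$. Let $\mathcal D$ contain all maps from $[d]$ to $\{1,2\}$. Put
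$$w^2=\min\big\{1,\max\{d,\sqrt{Md}\}/n\big\},\qquad\eta=w/160.$$
Let $\mathcal F$ be generated by the data and $\beta_2,\dots,\beta_d$. By symmetry and Jensen's inequality,
$$\Pi\le\mathbb E\max_u\big|\mathbb E[\beta_1\theta_u|\mathcal F]\big|.$$

Let $\mathcal F_0$ be defined like $\mathcal F$, but without the outcomes of patients with $X_i=1$. Given $\mathcal F_0$, the signs $\beta_1,\theta_1,\dots,\theta_q$ are independent, $\beta_1$ is fair, and $\theta_u$ has some mean $h_u$. Let $N_u$ and $N'_u$ count the patients in pair $u$ with $X_i=1$ and with $X_i\ne1$. By (F3), the conditional mean of $h_u^2$ given all $(X_i,A_i)$ is at most $\min\{1,2\eta^2N'_u\}$.

Given $\mathcal F_0$ and $\beta_1=\pm1$, the signs $\iota_i(2R_i-1)$ of patients with $X_i=1$ are independent across pairs. In pair $u$ their joint law is
$$Q_\pm=\frac{1\pm h_u}2P_++\frac{1\mp h_u}2P_-,$$
where $P_\pm$ is the law of $N_u$ independent signs with mean $\pm\eta$. Thus $I(Q_+,Q_-)=h_u^2I(P_+,P_-)\le2\eta^2N_uh_u^2$. Using (F3) and $\mathbb E[N_uN'_u]\le n^2/(dq^2)$, we get
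$$\mathbb E\big(\mathbb E[\beta_1|\mathcal F]\big)^2\le4\eta^2\sum_u\mathbb E[N_uh_u^2]\le\min\Big\{\frac{4\eta^2n}d,\frac{32\eta^4n^2}{dM}\Big\}\le\frac1{16}.$$

Now let $U_u$ be the sum of the $N_u$ signs in pair $u$ with $X_i=1$. Given $\mathcal F$ and $\beta_1$, the mean of $\theta_u$ is $\tanh(\operatorname{artanh}h_u+\beta_1\eta'U_u)$. Since $\tanh$ is $1$-Lipschitz,
$$\big|\mathbb E[\beta_1\theta_u|\mathcal F]\big|\le\big|\mathbb E[\beta_1|\mathcal F]\big|+2\eta|U_u|.$$

Take $\lambda_0=n/(dM)$ and $L=\log M$. Then $1/\lambda_0\ge w^2\sqrt M$, so
$$\psi(\lambda_0,L)\ge\frac{\log(1+wM^{1/4})}{\log M}\ge\frac w4=40\eta.$$
Lemma 11 applies to the variables $\beta_1\theta_uU_u$ and gives $\Pi\le1/4+1/4$. By (5), the regret is at least $w/640$. The larger of the two lower bounds proves the theorem. ∎

**Proof of Corollary 5:**

For $s=M/2$, both examples above have covariate-independent allocation. Also, $\psi(n/M,\log(M/2))\to0$ if and only if $\liminf\log n/\log M\ge1$. This proves necessity. For sufficiency, apply Remark 1. Then use Theorem 4 with $\zeta=1/2$ when $n\le M\sqrt s$, and use (1) otherwise. ∎

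**Proof of Theorem 6:**

Use the second example above with two covariate values and known signs $(\beta_1,\beta_2)=(1,-1)$. Let $\mathcal D$ contain only the identity map. Let $h_u$ be the posterior mean of $\theta_u$, and put $\bar h^2=q^{-1}\sum_uh_u^2$. By (F3), $\mathbb E\bar h^2\le8\eta^2n/M$.

At any $x$ where $\widehat\pi(\cdot|x)\le p(\cdot|x)/\alpha$, the Cauchy–Schwarz inequality bounds the posterior mean of $\Theta$ under $\widehat\pi$ by $\bar h/\sqrt\alpha$. A rule that uses both sets of a two-set partition has such an $x$, because one set has propensity at least $1/2$. A rule that uses the same set at both covariate values gives $\Theta$ mean zero.

In every case the posterior mean of $\Theta$, averaged over $x$, is at most $(1+\bar h/\sqrt\alpha)/2$. With $\eta^2=\min\{1/4,\alpha M/(32n)\}$, its expectation is at most $3/4$. The regret is therefore at least $\eta/8$. ∎

**Proof of Theorem 7:**

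There are at most $e^d2^{HKM}$ benchmark regimes, and their inverse probability weights are at most $\alpha^{-H}$. The argument for (1) gives the upper bound.

Adding stages whose treatments are uniform and have no effect preserves a lower bound. The second example in the proof of Theorem 4 therefore gives $c\min\{1,\sqrt{d/n}\}$. It remains to prove the bound $c\min\{1,\sqrt{M/n}\}$ for $H=2$.

Use no covariates. At each stage, assign independently and uniformly among $q=\lfloor M/2\rfloor$ pairs. Each stage has its own signs $\theta$, and $\Theta=\delta_1(A_1)\delta_2(A_2)$. Put $\eta^2=c_1\min\{1,q/n\}$ for a small absolute constant $c_1$. Let $\gamma=23\eta^2$ and $x=\gamma n/q\le23c_1$.

Each patient is an edge joining the two pairs received. This defines a bipartite multigraph $\Gamma$ on $q+q$ vertices. Let $\theta^i$ be the product of the signs at the two ends of edge $i$. Given $\Gamma$ and $\theta$, the signs $\xi_i=\iota_{1i}\iota_{2i}(2R_i-1)$ are independent with means $\eta\theta^i$. For $u,v$ on opposite sides, define
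$$Z=\mathbb E_\theta\prod_i(1+\eta\xi_i\theta^i),\qquad Z_{uv}=\mathbb E_\theta\Big[\theta_u\theta_v\prod_i(1+\eta\xi_i\theta^i)\Big].$$
Let $\mathbb E_0$ denote expectation over independent fair $\xi_i$. Then $Z$ is the density of the signs relative to that law, and $Z_{uv}/Z$ is the posterior mean of $\theta_u\theta_v$. Hence
$$\Pi=\mathbb E_\Gamma\,\mathbb E_0\max_{u,v}|Z_{uv}|.$$

*Step 1: deleting two edges nearly disconnects any pair.* By a percolation we mean keeping each edge of $\Gamma$ independently with probability $2\gamma$. Let $\chi(\Gamma)$ be the probability that the union of three independent percolations has a component with more edges than vertices.

Fix $u,v$. Among sets of at most two edges, let $F_{uv}$ minimize the probability that a percolation connects $u$ to $v$ without using those edges. Call the minimum $q_*$. Reveal the three percolations in turn. With conditional probability at least $q_*$, each contains a path from $u$ to $v$ that avoids the first edges of the paths already found. A component with at most one cycle cannot contain three distinct paths with the same endpoints. Thus $q_*^3\le\chi(\Gamma)$.

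A component with more edges than vertices contains, for some $k\ge2$, a path through $k$ vertices together with two further edges among those vertices. A given patient supplies a specified edge of the union with probability at most $6\gamma/q^2$. For $x\le1/24$, therefore,
$$\mathbb E\chi(\Gamma)\le\sum_{k\ge2}(2q)^kk^4\Big(\frac{6\gamma n}{q^2}\Big)^{k+1}=\frac1{2q}\sum_{k\ge2}k^4(12x)^{k+1}\le\frac{Cx}q.$$

*Step 2: the deleted edges have little effect.* Define $Z'_{uv}$ like $Z_{uv}$, but omit the factors with $i\in F_{uv}$. For $\eta\le1/10$,
$$|Z_{uv}-Z'_{uv}|\le\{(1-\eta)^{-2}-1\}Z\le3\eta Z.$$
Since $\mathbb E_0Z=1$, we get $\Pi\le3\eta+\mathbb E_\Gamma\mathbb E_0\max_{u,v}|Z'_{uv}|$.

*Step 3: a bound for all pairs at once.* Expanding the product gives $Z'_{uv}=\sum_E\eta^{|E|}\prod_{i\in E}\xi_i$. The sum is over edge sets $E$ that avoid $F_{uv}$ and have odd degree exactly at $u$ and $v$. Let $Z_\gamma=\mathbb E_\theta\prod_i(1+\gamma\theta^i)$. This is the sum of $\gamma^{|E|}$ over edge sets with all degrees even, so it can only decrease when edges are deleted. By (F4), (F5) and Step 1,
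$$\|Z'_{uv}\|_{24}^2\le\mathbb E_\theta\Big[\theta_u\theta_v\prod_{i\notin F_{uv}}(1+\gamma\theta^i)\Big]\le Z_\gamma\,\chi(\Gamma)^{1/3}.$$

Let $\bar\theta_1,\bar\theta_2$ be the average signs on the two sides. They are independent and sub-Gaussian with variance proxy $1/q$, so
$$\mathbb E_\Gamma Z_\gamma=\mathbb E(1+\gamma\bar\theta_1\bar\theta_2)^n\le\mathbb E\,e^{n^2\gamma^2\bar\theta_1^2/(2q)}\le(1-x^2)^{-1/2}\le2.$$

Bound the maximum over the $q^2$ pairs by the sum of $24$th powers. The Cauchy–Schwarz and Jensen inequalities then give
$$\Pi\le3\eta+q^{1/12}(\mathbb EZ_\gamma)^{1/2}(\mathbb E\chi)^{1/6}\le3\eta+Cx^{1/6}.$$
This is at most $1/2$ when $c_1$ is small. By (5), the regret is at least $\eta/4$. ∎

## Appendix C. Proofs of Lemmas

**Proof of Lemma 8:**

Let $Z=\mathbb E_\nu\prod_i(1+\kappa W_i)$. By (F1),
$$\mathbb E\big[Z\,\mathbb E_{\widehat\nu}\,e^{-m\kappa\mathcal V}\big]=\mathbb E_\nu\Big[e^{-m\kappa\mathcal V}\,\mathbb E\prod_i(1+\kappa W_i)\Big]=1.$$
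Two applications of Jensen's inequality give $m\kappa\,\mathbb E\mathcal V(\widehat D,\widehat S)\ge\mathbb E\log Z$.

Keeping only the given map $D$ in the prior, we have $Z\ge|\mathcal D'|^{-1}\prod_kZ_k$, where
$$Z_k=\mathbb E_{S_k\sim\nu}\prod_{i:\,D(X_i)=k,\ A_i\in S_k}\Big(1+\frac{\kappa R_i}{p(S_k|X_i)}\Big).$$
Fix $k$ and put
$$Y=\frac{\alpha\,\mathbb I[D(X)=k]\,R}{p(G_k|X)}\in[0,1],\qquad\mathcal V_k=\frac1\alpha\mathbb E\big[Y\,\mathbb I[A\in G_k]\big],\qquad\vartheta=\frac2{\alpha\rho s}.$$
Since $\sum_k\mathcal V_k=\mathcal V(D,G)\le1$, it suffices to prove

$$\mathbb E\log Z_k\ge m\kappa\mathcal V_k(1-2\vartheta)-2\rho M.\tag{6}$$

*The random subgroup.* For $a\in G_k$, let $y_a=mt\,\mathbb E\big[Y\,\mathbb I[A=a]\big]$ and
$$L_a=e^{-y_a}\prod_{i:A_i=a}(1+tY_i).$$
By (F1), $\mathbb EL_a=1$ and
$$\mathbb E[L_a\log L_a]=m\,\mathbb E\big[\varphi(tY)\mathbb I[A=a]\big]\le\lambda\varphi(t)=\ell/2.$$
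The function $L\log L-L+1$ is nonnegative and has derivative at least $\ell$ for $L\ge1/\rho$. It therefore dominates $\ell(L-1/\rho)^+$. Consequently $\mathbb E\min\{L_a,1/\rho\}\ge1/2$.

Define
$$w_a=\frac{\min\{\rho L_a,1\}}{2\,\mathbb E\min\{L_a,1/\rho\}}\quad(a\in G_k),\qquad w_a=0\quad(a\notin G_k).$$
For $a\in G_k$ we then have $w_a\le\min\{\rho L_a,1\}$ and $\mathbb Ew_a=\rho/2$. Given the data, let $S$ contain each $a$ independently with probability $w_a$. Since $\rho\le1/2$, the Kullback–Leibler divergence of this law from the prior of $S_k$ is at most $\sum_{a\in G_k}w_a\log L_a+2\rho M$.

Put $Q(x)=2p(S|x)/\{\rho\,p(G_k|x)\}$. The Gibbs variational inequality gives

$$\mathbb E\log Z_k\ge\mathbb E\sum_{i:A_i\in S}\log\Big(1+\frac{tY_i}{Q(X_i)}\Big)-\sum_{a\in G_k}\mathbb E[w_a\log L_a]-2\rho M.\tag{7}$$

*The random denominator.* Condition on the observations with treatment $a$ and on the event $a\in S$. By (F1), every other member of $G_k$ still belongs to $S$ with probability $\rho/2$. So for each of these observations, the conditional mean of $Q(X_i)$ is at most $1+\vartheta$. Convexity in $Q$ gives
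$$\log\Big(1+\frac{tY}Q\Big)\ge\log(1+tY)-(Q-1)\frac{tY}{1+tY}.$$

*The cancellation.* Substitute this into (7) and use $\sum_{i:A_i=a}\log(1+tY_i)-\log L_a=y_a$. We obtain
$$\mathbb E\log Z_k\ge\sum_{a\in G_k}y_a\,\mathbb Ew_a-\vartheta\sum_{a\in G_k}\mathbb E\Big[w_a\sum_{i:A_i=a}\frac{tY_i}{1+tY_i}\Big]-2\rho M.$$
The first sum equals $(\rho/2)\sum_ay_a=m\kappa\mathcal V_k$. By $w_a\le\rho L_a$ and (F1), the second sum is at most $\rho\sum_ay_a=2m\kappa\mathcal V_k$. This proves (6). ∎

**Proof of Lemma 9:**

Write $T=\sum_aT_a$, where
$$T_a=\tfrac12\big(|U_a+U'_a|-|U_a-U'_a|\big)=\operatorname{sign}(U_aU'_a)\min\{|U_a|,|U'_a|\}.$$
These terms are independent. The variable $U_a$ is a sum of a $\mathrm{Poisson}(\Lambda_a)$ number of i.i.d. signs, with $\lambda\le\Lambda_a\le2\lambda$. Its mean is $\Delta_a=m\{v_a(f)-v_a(g)\}$, and its characteristic function is $\exp\{\Lambda_a(\cos\omega-1)+\mathrm i\Delta_a\sin\omega\}$.

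*The mean.* For integers $k$, Fejér's identity states that
$$|k|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos k\omega}{1-\cos\omega}\,d\omega.$$
Applying it to $U_a\pm U'_a$ gives
$$\mathbb ET_a=\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{-2\Lambda_a(1-\cos\omega)}\sin^2(\Delta_a\sin\omega)}{1-\cos\omega}\,d\omega.$$
The integrand is nonnegative and at most $2\Delta_a^2e^{-c\lambda\omega^2}$. It is at least $c\Delta_a^2$ when $|\omega|\le1/(\sigma+|\Delta_a|)$. Sum over $a$, using Cauchy–Schwarz for the lower bound:

$$\frac{c\|\Delta\|_1^2}{M\sigma+\|\Delta\|_1}\le\mathbb ET\le\frac{C\|\Delta\|_2^2}\sigma.\tag{8}$$

*The fluctuations.* We claim that $\log\mathbb Ee^{y(T_a-\mathbb ET_a)}\le Cy^2\lambda^2/\sigma^2$ for $|y|\le1$.

Suppose first that $\lambda\ge1$. The term $T_a$ is $1$-Lipschitz in each of $U_a$ and $U'_a$. With $\widetilde U_a$ an independent copy of $U_a$, symmetrization and convexity give
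$$\mathbb Ee^{y(T_a-\mathbb ET_a)}\le\mathbb E\cosh\{2y(U_a-\widetilde U_a)\}=e^{2\Lambda_a(\cosh2y-1)}\le e^{C\lambda y^2}.$$

If $\lambda<1$, then $\mathbb P(|T_a|\ge k)\le\{(2\lambda)^k/k!\}^2$ for $k\ge1$, so $\mathbb E[T_a^2e^{|T_a|}]\le C\lambda^2$. Hence $\mathbb Ee^{yT_a}\le1+y\,\mathbb ET_a+Cy^2\lambda^2$, which proves the claim.

Chernoff's bound now shows that, with probability at least $1-2e^{-7b}$,
$$|T-\mathbb ET|\le C\big\{(\lambda/\sigma)\sqrt{Mb}+b\big\}.$$
We also have $b\le3(\lambda/\sigma)\sqrt{Mb}$. For $\lambda\ge1$ this follows from $b\le2M$. For $\lambda<1$ it follows from $\sqrt{Mb}\le n\epsilon^2\le3M\lambda$. Thus $|T-\mathbb ET|\le\tau/2$ on this event, once $C_0$ is large.

*The two implications.* Work on this event. If $T\le\tau$, then (8) gives
$$\|\Delta\|_1\le C\big(\sqrt{\tau M\sigma}+\tau\big)\le Cn\epsilon,$$
because $\tau M\sigma=C_0n^2\epsilon^2/3$ and $\epsilon\lambda/\sigma\le\epsilon\sqrt\lambda\le1$ by (4). If $T>\tau$, then (8) gives $\|\Delta\|_2^2\ge c\tau\sigma\ge cn^2\epsilon^2/M$. Since $\Delta=m\{v(f)-v(g)\}$ and $m=n/6$, both claims follow. ∎

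**Proof of Lemma 10:**

We have $K\le1/\epsilon\le\sqrt{\rho s}$ and $j\le2\rho M$. Hence $\log|\mathcal H|\le d+\log K+j\le3b$. Let $\mathcal E$ be the event that both implications of Lemma 9 hold for all pairs in $\mathcal H$. Conditioning on $J$ and taking a union bound, it fails with probability at most $2e^{-b}\le2(\rho s)^{-1/2}\le2\epsilon$.

*The size of $\mathcal D'$.* On $\mathcal E$, the vectors $v(g)$ of the $N$ centers are pairwise at Euclidean distance at least $c\epsilon/\sqrt M$. Since $0\le g\le1$ and $\sum_ap(a|x)^2\le1/s$,
$$\mathbb E_\Xi\max_{g\in\mathcal H}\langle\Xi,v(g)\rangle\le\mathbb E_X\mathbb E_\Xi\Big|\sum_a\Xi_a\,p(a|X)\mu(X,a)\Big|\le s^{-1/2}.$$
By (F2), $\log N\le CM/(s\epsilon^2)\le C\rho M$. There are at most $(2^jN)^K$ signatures, so $\log|\mathcal D'|\le CK\rho M$.

*The loss of value.* Let $z_k=(M/j)\,p(G_k\cap J|\cdot)\in\mathcal Z$. For each $x$, $z_k(x)$ is unbiased for $p(G_k|x)$. The inclusion indicators of $J$ are negatively correlated, so its variance is at most $(M/j)\sum_ap(a|x)^2\le1/(\rho s)$. Hence
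$$e_J=\frac1\alpha\sum_k\mathbb E_X\big|z_k(X)-p(G_k|X)\big|$$
has expectation at most $K\epsilon/\alpha$.

For any $D''\in\mathcal D$, define
$$\widetilde{\mathcal V}(D'')=\frac1\alpha\sum_k\sum_{a\in G_k}v_a(g_{D'',k,z_k}).$$
This is $\mathcal V(D'',G)$ with each denominator $p(G_k|X)$ replaced by $\max\{z_k(X),\alpha\}$. Since $R\le1$ and $p(G_k|X)\ge\alpha$,
$$\big|\widetilde{\mathcal V}(D'')-\mathcal V(D'',G)\big|\le\sum_k\mathbb E_X\Big|1-\frac{p(G_k|X)}{\max\{z_k(X),\alpha\}}\Big|\le e_J.$$

Choose $D'\in\mathcal D'$ such that $(D',z_1,\dots,z_K)$ has the same signature as $(D,z_1,\dots,z_K)$. For each $k$, the functions $g_{D,k,z_k}$ and $g_{D',k,z_k}$ share a center. On $\mathcal E$, their vectors $v$ are therefore within $C\epsilon$ in the $\ell_1$ norm. It follows that
$$\mathcal V(D,G)-\mathcal V(D',G)\le CK\epsilon/\alpha+2e_J\quad\text{on }\mathcal E.$$
Taking expectations completes the proof. ∎

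## References

E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 30, 2020.

S. Athey and S. Wager. Policy learning with observational data. *Econometrica*, 89, 2021.

J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33, 2005.

C. Canonne and Y. Sun. Optimal closeness testing of discrete distributions made (complex) simple. arXiv preprint, 2022.

O. Catoni. *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics, 2007.

P. Cuff. Distributed channel synthesis. *IEEE Transactions on Information Theory*, 59, 2013.

I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles, and E. Price. Optimal testing of discrete distributions with high probability. In *STOC*, 2021.

I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. In *FOCS*, 2016.

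G. Grimmett. *The Random-Cluster Model*. Springer, 2006.

T. Kitagawa and A. Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86, 2018.

R. Ladhania, J. Spiess, L. Ungar, and W. Wu. Personalized assignment to one of many treatment arms via regularized and clustered joint assignment forests. arXiv:2311.00577, 2023.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

H. Ma, D. Zeng, and Y. Liu. Learning individualized treatment rules with many treatments: A supervised clustering approach using adaptive fusion. In *NeurIPS*, 2022.

H. Ma, D. Zeng, and Y. Liu. Learning optimal group-structured individualized treatment rules with many treatments. *Journal of Machine Learning Research*, 24, 2023.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

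M. Qian and S. Murphy. Performance guarantees for individualized treatment rules. *Annals of Statistics*, 39, 2011.

O. Sakhi, I. Aouali, P. Alquier, and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. In *NeurIPS*, 2024.

R. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. In *ICML*, 2019.

R. Zhang, Y. Zhai, and A. Zanette. Is offline decision making possible with only few samples? Reliable decisions in data-starved bandits via trust region enhancement. arXiv:2402.15703, 2024.

Y. Zhao, D. Zeng, A. J. Rush, and M. Kosorok. Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, 107, 2012.

K. Zhu, J. Chu, I. Lipkovich, W. Ye, and S. Yang. Doubly robust fusion of many treatments for policy learning. In *ICML*, 2025.
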